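# Strong Regularity in Nonlinear Semidefinite Programming and Arf Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the parameter of a nonlinear semidefinite program with real analytic data move along an analytic arc $\gamma(t)$, $t\ge0$. We prove, without strict complementarity, that a strongly regular Karush-Kuhn-Tucker point then follows a convergent power series in $t$. The series that occur, over all such programs, form exactly the Arf closure of $\gamma$, a ring from the theory of curve singularities. For analytic data, strong regularity is equivalent to unique solvability over all Arf rings. For polynomial data and at most two parameters, we characterize the solution maps completely.

*Key words:* nonlinear semidefinite programming; strong regularity; power series expansion; Arf closure.

*MSC2020:* Primary: 90C31, 90C22; Secondary: 14P10, 13B22.

## 1. Introduction

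Consider the parameterized nonlinear semidefinite program

$$\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad h(x,u)=0,\quad g(x,u)\in\mathcal S^p_+, \tag{1}$$

where $X$ is a Euclidean space, $u\in\mathbb R^k$ is near the origin, the data are at least $\mathcal C^2$, and $\mathcal S^p_+$ is the positive semidefinite cone. Write $\Pi$ for the metric projector over such a cone, $L:=f+\langle\zeta,h\rangle+\langle\Gamma,g\rangle$ for the Lagrangian, and $z:=(x,\zeta,\Gamma)\in\mathbb R^n$. The Karush-Kuhn-Tucker (KKT) system is

$$F(z,u):=\begin{bmatrix}\nabla_xL(z,u)\\-h(x,u)\\-g(x,u)+\Pi(g(x,u)+\Gamma)\end{bmatrix}=0. \tag{2}$$

Let $\bar z$ solve (2) for $u=0$. At a local minimizer satisfying Robinson's constraint qualification, Sun [22] showed that the strong regularity of $\bar z$, in the sense of Robinson [20], is equivalent to nine other conditions. The first of them is the strong second order sufficient condition together with constraint nondegeneracy. Further equivalences were found by Chan and Sun [7], Chen et al. [8], Ma and Sun [17], and Bao et al. [3].

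If $\bar z$ is strongly regular, (2) has a locally unique Lipschitz solution $z(u)$. We call $u\mapsto\Lambda z(u)$, with $\Lambda$ linear, a *strongly regular solution map*. This paper asks which mappings are of this form. One reason to ask is that degeneracy belongs to a formulation. When a degenerate problem has a well behaved solution, one may hope to recover that solution from a larger, strongly regular problem.

For conventional nonlinear programming, $z(\cdot)$ is a continuous selection of finitely many smooth mappings (Kojima [13]). Bonnans and Sulem [6] obtained Taylor expansions in a scalar parameter for polyhedral constraints, convergent for analytic data. For general convex sets they obtained only pseudopower expansions, whose terms depend on the parameter. For (1), $z(\cdot)$ is smooth under strict complementarity (Shapiro [21]). Without it, $z(\cdot)$ is strongly semismooth for sufficiently smooth data (Sun and Sun [23], Meng et al. [18]), and $\Pi$ has second order directional derivatives (Zhang et al. [24]). Projectors over slices of $\mathcal S^p_+$ need not be strongly semismooth (Chen et al. [9]). We know of no earlier result for (1) that excludes fractional powers at all orders without strict complementarity, and of no converse.

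Our answer uses the rings introduced by Arf [2] to encode the multiplicities of a curve branch; see also Lipman [16]. They are the rings of power series closed under $(a,b,c)\mapsto ab/c$ whenever $a/c$ and $b/c$ are bounded. Let $\operatorname{Arf}(\gamma)$ be the smallest one containing the coordinates of an analytic arc $\gamma$ starting at $0$. We prove the following.

- For analytic data and any number of parameters, the restrictions to $\gamma$ of scalar strongly regular solution maps are exactly the elements of $\operatorname{Arf}(\gamma)$ (Theorems 3.1 and 4.1). In particular, $z(td)$ is a convergent power series in $t\ge0$ for every direction $d$.
- For analytic data, $\bar z$ is strongly regular if and only if $F(\cdot,0)$ is bijective on arcs over every Arf ring (Theorem 5.1).
- For $k\le2$, a mapping is a strongly regular solution map of a problem with polynomial data if and only if it is continuous, semialgebraic, and has coordinates in $\operatorname{Arf}(\gamma)$ along every $\gamma$. A strongly convex quadratic objective then suffices (Theorem 5.2).

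The Arf condition is stronger than Lipschitz continuity and analyticity along arcs combined. Example 3.1 gives a program with two inequality constraints whose solution has both properties, but cannot be recovered from any strongly regular problem (1) with $\mathcal C^4$ data, however large.

Section 2 treats Arf rings and the projector. Section 3 proves the expansion theorem, and Section 4 constructs programs with prescribed solutions. The characterizations are in Section 5, and Section 6 states what remains open.

## 2. Arf Rings and the Metric Projector

Let $\mathbb R\{t\}$ be the ring of convergent real power series, regarded as functions of small $t\ge0$. Let $\operatorname{ord}a$ be the order of vanishing of $a$ at $0$. An *arc at* $v\in\mathbb R^k$ is a vector $\gamma\in\mathbb R\{t\}^k$ with $\gamma(0)=v$. It *lies in* a set $\Omega$ if $\gamma(t)\in\Omega$ for small $t>0$.

We say *definable* for globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and it is closed under first order definitions. We use the following facts (van den Dries and Miller [11]).

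- Each point in the closure of a definable set is the initial point of an arc lying in that set (curve selection).
- A definable function of small $t>0$ is a convergent Puiseux series.
- A definable function on an open set is $\mathcal C^1$ outside a closed definable null set.
- A definable null subset of a line is finite.

**Definition 2.1** *An* Arf ring *is an $\mathbb R$-subalgebra $\mathcal A\subseteq\mathbb R\{t\}$, containing $1$, such that*

(i) *if $a\in\mathcal A+t^N\mathbb R\{t\}$ for every $N$, then $a\in\mathcal A$;*

(ii) *if $a,b,c\in\mathcal A$, $c\ne0$, and $\operatorname{ord}a,\operatorname{ord}b\ge\operatorname{ord}c$, then $ab/c\in\mathcal A$.*

*The* Arf closure $\operatorname{Arf}(\gamma)$ *is the intersection of all Arf rings containing the coordinates of $\gamma$.*

The next lemma goes back to Arf [2].

**Lemma 2.1** *Let $\mathcal A$ be an Arf ring and $0\ne c\in\mathcal A$.*

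(a) *If $a\in\mathcal A^l$ and $\psi$ is analytic near $a(0)$, then $\psi\circ a\in\mathcal A$.*

(b) *$\mathcal A(c):=\{a/c: a\in\mathcal A,\ \operatorname{ord}a\ge\operatorname{ord}c\}$ is an Arf ring.*

(c) *If $c(0)=0$, then $\mathbb R+c\mathcal A$ is an Arf ring.*

**Proof.** For (a), approximate $\psi$ by its Taylor polynomials and use (i). This argument applies to any subalgebra satisfying (i).

The sets in (b) and (c) are vector spaces that contain $1$ and inherit (i). Part (b) follows from
$$\frac{(a/c)(b/c)}{d/c}=\frac{ab/d}{c},$$
where $d=c$ gives closure under products.

The set in (c) is an algebra because $c\in\mathcal A$. Consider a quotient $ab/d$ of its elements as in (ii). If $d(0)\ne0$, use the argument for (a). Otherwise $a,b,d\in c\mathcal A$, and (ii) for $\mathcal A$ gives $ab/d\in c\mathcal A$. □

Let $\gamma$ be nonconstant and let $c$ be a coordinate of $\gamma-\gamma(0)$ of least order. Parts (b) and (c) give the two inclusions in the recursion

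$$\operatorname{Arf}(\gamma)=\mathbb R+c\operatorname{Arf}\big(c,\ (\gamma-\gamma(0))/c\big). \tag{3}$$

For example, starting from $(t^4,t^{10}+t^{11})$, the successive divisors are $t^4$, $t^4$ and $t^2+t^3$. They lead to the arc $(t^2+t^3,\ t^2/(1+t))$, whose closure is $\mathbb R+t^2\mathbb R\{t\}$. Hence

$$\operatorname{Arf}(t^4,t^{10}+t^{11})=\mathbb R+\mathbb Rt^4+\mathbb Rt^8+\mathbb R(t^{10}+t^{11})+t^{12}\mathbb R\{t\}. \tag{4}$$

This ring does not contain $t^{10}$.

**Proposition 2.1** *If a symmetric matrix $M(t)$ has entries in an Arf ring $\mathcal A$, then so does $\Pi(M(t))$, for small $t\ge0$.*

**Proof.** We use induction on the size $p$, for all Arf rings at once. The cases $p=0$ and $M\equiv0$ are trivial. Let $c$ be plus or minus an entry of least order, with $c(t)>0$ for small $t>0$. Then $M':=M/c$ has entries in $\mathcal A(c)$, and $M'(0)\ne0$.

Group the eigenvalues of $M'(0)$ into the positive, zero and negative ones. The three corresponding spectral projectors are analytic functions of the matrix near $M'(0)$ (Kato [12]). Apply them to an eigenbasis of $M'(0)$ and orthonormalize. By Lemma 2.1(a), this gives an orthogonal matrix $P(t)$ with entries in $\mathcal A(c)$ such that
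$$P^TM'P=\operatorname{Diag}(M_+,M_0,M_-),\qquad M_+\succ0,\quad M_-\prec0,$$
where $M_0$ has size less than $p$. By induction, $\Pi(M_0)$ has entries in $\mathcal A(c)$. Therefore
$$\Pi(M)=c\,P\operatorname{Diag}(M_+,\Pi(M_0),0)P^T$$
has entries in $c\mathcal A(c)\subseteq\mathcal A$. □

**Remark 2.1** For $\mathcal A=\mathbb R\{t\}$ this follows from Rellich's theorem on analytic families of symmetric matrices (Kato [12]). Alternating division with splitting is a standard way to prove that theorem; see Alekseevsky et al. [1] and, for several parameters, Kurdyka and Paunescu [15]. Proposition 2.1 adds that the projection so obtained stays in the given Arf ring.

Let $\Omega\subseteq\mathbb R^k$ be a nonempty open convex cone, possibly the whole space. We call a function $\varphi$ *admissible on* $\Omega$ if it is continuous and definable on the part of $\Omega$ near $0$, and $\varphi\circ\gamma\in\operatorname{Arf}(\gamma)$ for every arc $\gamma$ at $0$ lying in $\Omega$.

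**Proposition 2.2** *An admissible function is Lipschitz continuous on $\Omega$ near $0$.*

**Proof.** Let $\Omega'$ be an open definable set of full measure in the domain on which $\varphi$ is $\mathcal C^1$. Suppose that some $\partial_i\varphi$ is unbounded on $\Omega'$ in every neighborhood of $0$. Curve selection gives an arc $(\gamma,s)$ at $(0,0)$ with
$$\gamma(t)\in\Omega',\qquad s(t)\,\partial_i\varphi(\gamma(t))=1\qquad(t>0).$$
Put $e:=\operatorname{ord}s\ge1$. A positive definable function of $t$ dominates a power of $t$. So there is an integer $l\ge e$ such that, for small $t>0$, the ball of radius $t^l$ about $\gamma(t)$ lies in $\Omega'$ and $s(t)\partial_i\varphi\in[1/2,2]$ on it.

Define $\mathcal A_0:=\mathbb R\{t\}$ and $\mathcal A_{j+1}:=\mathbb R+t^2\mathcal A_j$. By Lemma 2.1(c), $\mathcal A_l$ is an Arf ring. It consists of the series with no odd power below $t^{2l+1}$. Let $e_i$ be the $i$th unit vector. Both $\gamma(t^2)$ and $\gamma(t^2)+t^{2l+1}e_i$ have coordinates in $\mathcal A_l$, so
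$$\varphi(\gamma(t^2)+t^{2l+1}e_i)-\varphi(\gamma(t^2))\in\mathcal A_l.$$
By the mean value theorem this difference has order $2l+1-2e$, which is odd and less than $2l+1$. This is a contradiction.

Thus $\nabla\varphi$ is bounded on $\Omega'$ near $0$. Almost every segment in the domain meets the complement of $\Omega'$ in a finite set. Integrating along these segments and using continuity completes the proof. □

## 3. Strong Regularity along Arcs

We first record a standard consequence of strong regularity.

**Lemma 3.1** *If $\bar z$ is strongly regular, there is $\kappa>0$ such that, for $(z,u)$ near $(\bar z,0)$,*

$$\kappa^{-1}\|F(z,u)\|\le\|z-z(u)\|\le\kappa\|F(z,u)\|. \tag{5}$$

**Proof.** The first inequality holds because $F$ is locally Lipschitz. For the second, let $D:=\{z:\Gamma\preceq0\}$, with normal cone $\mathcal N_D$. By Robinson's implicit function theorem [20], the generalized equation
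$$\delta\in(\nabla_xL,-h,-g)(z,u)+\mathcal N_D(z)$$
has a locally unique solution, which is Lipschitz in $(u,\delta)$. If $F(z,u)=(r_1,r_2,r_3)$, then $(x,\zeta,\Gamma-r_3)$ solves this equation with $\delta=(r_1-\mathcal J_xg(x,u)^*r_3,\ r_2,\ r_3)$. Its distance from $z(u)$ is therefore $O(\|F(z,u)\|)$. □

The next lemma turns a two-sided estimate of this kind into membership in a ring.

**Lemma 3.2** *Let $\mathcal A$ be an Arf ring and $y:[0,\varepsilon)\to\mathbb R^n$ be continuous and definable. Suppose that for each $a\in\mathcal A^n$ with $a(0)=y(0)$ there are $r\in\mathcal A^n$ and $\kappa>0$ such that*
$$\kappa^{-1}\|r(t)\|\le\|y(t)-a(t)\|\le\kappa\|r(t)\|\quad\text{for small }t\ge0.$$
*Then $y\in\mathcal A^n$.*

**Proof.** The mapping $y$ is a convergent Puiseux series. Start with $a:=y(0)$. If $y\ne a$, the order of $y-a$ equals the order of some coordinate $c\in\mathcal A$ of $r$. In particular it is a positive integer. Choose $v\in\mathbb R^n$ so that $cv$ and $y-a$ have the same leading term, and replace $a$ by $a+cv$. This increases the order of $y-a$.

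Repeating the step, we approximate $y$ to every order by elements of $\mathcal A^n$. Thus its Puiseux series has only integer powers, and Definition 2.1(i) applies. □

**Theorem 3.1** *Let $\bar z$ be a strongly regular KKT point of (1) and let $\gamma$ be an arc at $0\in\mathbb R^k$.*

(a) *If the data are real analytic, every coordinate of $z(\gamma(t))$ belongs to $\operatorname{Arf}(\gamma)$.*

(b) *If the data are $\mathcal C^{r+1}$ for an integer $r\ge2$, then $z(\gamma(t))=a(t)+O(\|\gamma(t)\|^r)$ for some $a\in\operatorname{Arf}(\gamma)^n$.*

**Proof.** (a) Put $\mathcal A:=\operatorname{Arf}(\gamma)$. Since $\Pi$ is semialgebraic, $z\circ\gamma$ is definable. If $a\in\mathcal A^n$ and $a(0)=\bar z$, then $F(a,\gamma)\in\mathcal A^n$ by Lemma 2.1(a) and Proposition 2.1. Now apply (5) and Lemma 3.2.

(b) Replace the data by their Taylor polynomials of degree $r$ at $(\bar x,0)$, and denote the new KKT mapping and solution by $\widetilde F$ and $\tilde z$. The linearized KKT system is unchanged, so $\bar z$ remains strongly regular. By (5) for $\widetilde F$ and the Lipschitz continuity of $z(\cdot)$,
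$$\|z(u)-\tilde z(u)\|\le\kappa\|\widetilde F(z(u),u)-F(z(u),u)\|=O(\|u\|^r).$$
Apply (a) to $\tilde z$. □

Neither local optimality nor strict complementarity was used. The theorem gives an obstruction to removing degeneracy by reformulation.

**Example 3.1** Let $\omega(x):=x_2^2-x_1^5$ and consider, near the origin,

$$\min_{x\in\mathbb R^3}\ \tfrac12\|(x_1,x_2)-u\|^2+\tfrac14x_3\quad\text{s.t.}\quad x_3\ge\omega(x),\quad x_3\ge-\omega(x). \tag{6}$$

Robinson's constraint qualification holds at $0$, but the two constraint gradients coincide. Eliminating $x_3=|\omega|$ leaves the maximum of two locally strongly convex functions of $(x_1,x_2)$. So there is a locally unique solution $x(u)$, and it is Lipschitz. It is characterized by $x_3=|\omega(x)|$ and

$$u_1=x_1-5\sigma x_1^4,\qquad u_2=(1+2\sigma)x_2,\qquad|\sigma|\le\tfrac14,\qquad\sigma\omega(x)=\tfrac14|\omega(x)|. \tag{7}$$

If $\omega>0$ then $x_2=2u_2/3$. Otherwise $x_2$ and $u_2$ are both $O(\|u\|^{5/2})$. Hence $x(u)=(u_1,2u_2/3,0)+O(\|u\|^2)$.

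The solution is also analytic along every arc at $0$. Indeed, the sign of $\omega(x(u))$ is constant along the arc for small $t>0$. If it is nonzero, then $\sigma=\pm1/4$ and the inverse function theorem applies to (7). If it is zero, then $(x_1,x_2)=(s^2,s^5)$. Unless $s\equiv0$, the bounded definable function $\sigma(t)$ has a limit $\sigma_0$, and
$$\Big(\frac{u_2}{u_1^2},\ \frac{u_2^2}{u_1^5}\Big)=\Big(\frac{s(1+2\sigma)}{(1-5\sigma s^6)^2},\ \frac{(1+2\sigma)^2}{(1-5\sigma s^6)^5}\Big).$$
The left side consists of bounded quotients of power series, so it is analytic in $t$. The right side is an analytic local diffeomorphism in $(s,\sigma)$ at $(0,\sigma_0)$. Thus $s\in\mathbb R\{t\}$.

Now take $x=(t^4,t^{10},0)$ and $\sigma=t/2$. These solve (7) along
$$\gamma(t)=\big(t^4-\tfrac52t^{17},\ t^{10}+t^{11}\big),$$
whose coordinates lie in the ring (4). Suppose that $x(u)=\Psi(z(u),u)$, where $\Psi$ is $\mathcal C^3$ and $z(\cdot)$ comes from a strongly regular problem (1) with $\mathcal C^4$ data. By Theorem 3.1(b) and Taylor expansion of $\Psi$, the function $x_2=t^{10}$ would agree with an element of (4) up to $O(t^{12})$. This is false. So no such reformulation of (6) exists, whatever the number of variables and the size of the matrix.

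## 4. Programs with Prescribed Solutions

All our constructions use problems of the form

$$\min\ \tfrac12\langle W,\mathcal MW\rangle-\langle C(u),W\rangle\quad\text{s.t.}\quad W\in\mathcal S^p_+, \tag{8}$$

with $\mathcal M$ self-adjoint and positive definite. The constraint is nondegenerate, and the curvature term in the strong second order sufficient condition is nonnegative. So the KKT point of (8) is strongly regular by Sun [22, Proposition 3.2].

To compose such problems we require the optimal value to be zero, as in the gap formulation of complementarity problems (Cottle et al. [10]).

**Definition 4.1** *A mapping $\Theta$ between Euclidean spaces belongs to $\mathcal Q$ if there are a quadratic form $q(W,v)$ and a linear mapping $\Lambda$ such that $q(\cdot,0)$ is positive definite and, for every $v$,*
$$\min_{W\succeq0}q(W,v)=0,\qquad\Theta(v)=\Lambda W(v),$$
*where $W(v)$ is the minimizer.*

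Members of $\mathcal Q$ are positively homogeneous and globally Lipschitz. Several semidefinite variables may be used in the definition. To merge them, make them the diagonal blocks of one matrix and add the squared norms of the other blocks to $q$.

**Lemma 4.1** *The class $\mathcal Q$ has the following properties.*

(a) *It is closed under forming tuples and compositions.*

(b) *It contains the linear mappings and the matrix absolute value $M\mapsto|M|$, hence also $\max$ and $\min$.*

(c) *Let $T(v,y)$ belong to $\mathcal Q$, and let $B$ and $E$ be linear. If $\|E\|$ is small enough, depending only on $T$, then the equation $y=Bv+ET(v,y)$ has a unique solution $y(v)$, and $y(\cdot)\in\mathcal Q$.*

**Proof.** (a) For tuples, add the forms. For $\Theta_2\circ\Theta_1$, use
$$q_1(W_1,v)+\varepsilon q_2(W_2,\Lambda_1W_1).$$
This form is nonnegative on the feasible set and vanishes at the required point. At $v=0$ it is positive definite for small $\varepsilon>0$.

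(b) The form $\langle W_1,W_2\rangle+\|W_1-W_2-M\|^2$ is positive definite at $M=0$ and nonnegative for $W_1,W_2\succeq0$. It vanishes at $W_1=\Pi(M)$, $W_2=\Pi(-M)$. There $W_1+W_2=|M|$ and $W_1-W_2=M$.

(c) Existence and uniqueness follow from the contraction principle. If $q$ and $\Lambda$ represent $T$, consider
$$\tilde q(W,v):=q(W,\ v,\ Bv+E\Lambda W).$$
It is nonnegative for $W\succeq0$ and vanishes at $W(v,y(v))$. At $v=0$ it is positive definite for small $E$. So $v\mapsto T(v,y(v))$ belongs to $\mathcal Q$, and hence so does $y(\cdot)$. □

The operation that defines Arf rings can be carried out in $\mathcal Q$.

**Lemma 4.2** *For each $K>0$ there is $\Theta\in\mathcal Q$ such that $\Theta(a,b,c)=ab/c$ whenever $c>0$ and $|a|,|b|\le Kc$.*

**Proof.** For $y\in\mathbb C\cong\mathbb R^2$ put
$$V(y):=\begin{bmatrix}\operatorname{Re}y&\operatorname{Im}y\\\operatorname{Im}y&-\operatorname{Re}y\end{bmatrix}.$$
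Define $T\in\mathcal Q$ by letting $V(T(s,y))$ be the traceless part of $|sI+V(y)|$. The eigenvalues of $sI+V(y)$ are $s\pm|y|$. So for $y\ne0$ and $|s|\le|y|$,

$$|sI+V(y)|=|y|I+V(sy/|y|),\qquad T(s,y)=sy/|y|. \tag{9}$$

By Lemma 4.1(c), for a small $\varepsilon\in(0,1]$ the unique solution $y(a,c)$ of
$$y=c+i\varepsilon T(a,y)$$
belongs to $\mathcal Q$. Let $c>0$ and $|a|,|b|\le c/2$, and put
$$\rho:=\sqrt{c^2-\varepsilon^2a^2}\ge c/2,\qquad\theta:=(\rho+i\varepsilon a)/c.$$
Then $|\theta|=1$ and $(\rho-i\varepsilon a)\theta=c$. By (9), $y(a,c)=\rho\theta$, and
$$\operatorname{Im}T(b,y(a,c))=\operatorname{Im}(b\theta)=\varepsilon ab/c.$$
Replace $c$ by $2Kc$ and rescale the output. □

We can now determine all solution paths along a given arc.

**Theorem 4.1** *Let $\gamma$ be an arc at $0\in\mathbb R^k$ and let $a$ be a real function of small $t\ge0$. The following statements are equivalent:*

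(a) *$a\in\operatorname{Arf}(\gamma)$.*

(b) *$a=\varphi\circ\gamma$ for a strongly regular solution map $\varphi$ of a problem (1) with analytic data.*

(c) *$a(t)$ is a linear function of the solution at $u=\gamma(t)$ of a problem (8) with analytic $C$.*

**Proof.** We have (c) $\Rightarrow$ (b) because (8) is strongly regular, and (b) $\Rightarrow$ (a) by Theorem 3.1.

For (a) $\Rightarrow$ (c), let $\mathcal B$ be the set of functions $\Theta\circ\psi\circ\gamma$, where $\Theta\in\mathcal Q$ is scalar and $\psi$ is a mapping analytic near $0$. Its elements satisfy (c), so $\mathcal B\subseteq\mathbb R\{t\}$. It is a vector space containing all analytic functions of $\gamma$. By Lemma 4.2, after changing the sign of $c$ if necessary, it satisfies Definition 2.1(ii). Taking $c=1$ shows that it is an algebra.

It remains to check Definition 2.1(i), which is trivial if $\gamma\equiv0$. Otherwise let $c$ be a nonzero coordinate of $\gamma$. Then $\mathbb R\{t\}$ is a finitely generated module over the Noetherian local ring $\mathbb R\{c\}$, and $\mathcal B$ is a submodule. Krull's intersection theorem gives $\bigcap_N(\mathcal B+c^N\mathbb R\{t\})=\mathcal B$. Thus $\mathcal B$ is an Arf ring, and it contains $\operatorname{Arf}(\gamma)$. □

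**Remark 4.1** For conventional nonlinear programs with analytic data, a strongly regular solution agrees along $\gamma$ with one of its analytic pieces. So only analytic functions of $\gamma$ occur. This is a smaller ring in general. By (9) the Euclidean norm on $\mathbb R^2$ belongs to $\mathcal Q$, and $\|(t^3,t^4)\|=t^3+\frac12t^5+\cdots$ is not an analytic function of $(t^3,t^4)$.

To prescribe a solution on a whole neighborhood, let $\mathcal H$ be the class of mappings $u\mapsto\Theta(1,u)$ with $\Theta\in\mathcal Q$. Each is a linear function of the solution of a problem (8) with affine $C$. The class $\mathcal H$ contains the affine mappings, $\max$ and $\min$, and it is closed under tuples and compositions. By Lemma 4.2 with $c=1$, a polynomial agrees on any given bounded set with a member of $\mathcal H$.

Recall that a *Nash* function is one that is both analytic and semialgebraic.

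**Lemma 4.3** *A Nash function near $0\in\mathbb R^k$ agrees near $0$ with a member of $\mathcal H$.*

**Proof.** We may assume that it vanishes at $0$. By the Artin–Mazur theorem (Bochnak et al. [5, Section 8.4]), it is a coordinate of the implicit function $y(u)$ of a polynomial system $P(u,y)=0$, with $P(0,0)=0$ and $\mathcal J_yP(0,0)$ invertible. Write this system as $y=Bu+R(u,y)$, where all terms of $R$ have degree at least two.

Substituting $u=\varepsilon v$ and $y=\varepsilon\eta$ gives
$$\eta=Bv+E_\varepsilon\,m(v,\eta),$$
where $m$ is a fixed vector of monomials and $E_\varepsilon\to0$ as $\varepsilon\to0$. Choose $T\in\mathcal Q$ with $T(1,v,\eta)=m(v,\eta)$ on the unit ball. For small $\varepsilon$, Lemma 4.1(c) shows that the unique solution $\eta(c,v)$ of $\eta=Bv+E_\varepsilon T(c,v,\eta)$ belongs to $\mathcal Q$. By uniqueness, $y(u)=\varepsilon\eta(1,u/\varepsilon)$ for small $u$. □

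**Lemma 4.4** *Let rays from $0$ cut $\mathbb R^2$ into finitely many closed angles, each less than $\pi$. Let $\varphi$ be defined near $0$ on a union $U$ of some of them. If $\varphi$ agrees near $0$ with a member of $\mathcal H$ on each angle of $U$, then it does so on $U$.*

**Proof.** Assume that $\varphi(0)=0$, and let $d_1,\dots,d_l$ span the rays in cyclic order. Write $u=\sum_i\lambda_i(u)d_i$, using only the two rays of an angle containing $u$. The $\lambda_i$ are continuous and piecewise linear. So they are max-min combinations of linear functions and belong to $\mathcal H$. For $u\in U$ near $0$,
$$\varphi(u)=\sum\varphi\big(\lambda_i(u)d_i+\lambda_{i+1}(u)d_{i+1}\big)-\sum\varphi\big(\lambda_i(u)d_i\big).$$
The first sum is over the angles of $U$, and the second is over the rays shared by two of them. Each term evaluates $\varphi$ on a single angle, where it can be replaced by a member of $\mathcal H$. □

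## 5. Equivalent Conditions

We first add an algebraic condition to the list in Sun [22, Theorem 4.1]. Write $F_0:=F(\cdot,0)$.

**Theorem 5.1** *Let the data of (1) be real analytic and let $F_0(\bar z)=0$. The following statements are equivalent:*

(a) *$\bar z$ is strongly regular.*

(b) *For every Arf ring $\mathcal A$, the mapping $F_0$ takes $\{a\in\mathcal A^n:a(0)=\bar z\}$ bijectively onto $\{\delta\in\mathcal A^n:\delta(0)=0\}$.*

*In particular, at a local minimizer satisfying Robinson's constraint qualification, (b) is equivalent to the strong second order sufficient condition together with constraint nondegeneracy.*

**Proof.** Statement (a) holds if and only if $F_0$ is a homeomorphism near $\bar z$ with Lipschitz inverse (Sun [22, Remark 3.1]).

(a) $\Rightarrow$ (b). The mapping in (b) is well defined by Lemma 2.1(a) and Proposition 2.1, and it is injective. For surjectivity, apply Lemma 3.2 to $y:=F_0^{-1}\circ\delta$ with $r:=F_0(a)-\delta$.

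(b) $\Rightarrow$ (a). Suppose that $F_0$ is not injective on any neighborhood of $\bar z$. Curve selection then gives two different arcs at $\bar z$ with the same image, contrary to (b) for $\mathcal A=\mathbb R\{t\}$. So by invariance of domain, $F_0$ has a continuous definable inverse near $0$. By (b), the coordinates of this inverse are admissible on $\mathbb R^n$. They are Lipschitz by Proposition 2.2.

The last assertion follows from Sun [22, Theorem 4.1]. □

We next show that in the plane the condition along arcs is the only obstruction. We need two classical results.

*Embedded resolution* (Kollár [14, Chapter 1]). Let $D\ne0$ be a real polynomial in two variables. After finitely many blow-ups of real points over the origin, $D$ becomes, at every real point over the origin, a monomial times a unit in suitable Nash coordinates. Let $\nu(D)$ be the least number of blow-ups needed.

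*The Abhyankar–Jung theorem* (Parusiński and Rond [19]). If a monic polynomial over $\mathbb C\{v_1,v_2\}$ has discriminant equal to a monomial times a unit, its roots lie in $\mathbb C\{v_1^{1/N},v_2^{1/N}\}$ for some $N$.

Their use in Step 1 below follows the theory of arc-analytic functions (Bierstone and Milman [4]). The Arf condition is what allows us to descend through the blow-ups in Step 2.

**Proposition 5.1** *Let $\Omega\subseteq\mathbb R^2$ be a nonempty open convex cone. Every semialgebraic function $\varphi$ admissible on $\Omega$ agrees on $\Omega$ near $0$ with a member of $\mathcal H$.*

**Proof.** By Proposition 2.2, $\varphi$ extends continuously to $\operatorname{cl}\Omega$ near $0$. It satisfies a polynomial equation $P(u,\varphi(u))=0$, where $P(u,w)$ has positive degree in $w$ and no repeated factor. Hence there is a polynomial $D(u)\ne0$ such that

(∗) $D$ vanishes on $\partial\Omega$, and the leading coefficient and the discriminant of $P$ with respect to $w$ divide a power of $D$.

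We use induction on $\nu(D)$, over all $(\Omega,\varphi,P,D)$ with $P(u,\varphi(u))=0$ and (∗).

*Step 1: $\nu(D)=0$.* Choose Nash coordinates $(v_1,v_2)$ in which $D$ is a monomial times a unit. By (∗), each open coordinate quadrant near $0$ is either contained in $\Omega$ or disjoint from it. Take one contained in $\Omega$, say $v_1,v_2>0$.

Let $p_0$ be the leading coefficient of $P$. Then $p_0\varphi$ is a root of a monic polynomial whose discriminant, like $p_0$, is a monomial times a unit. The roots are distinct on the quadrant, so the continuous function $p_0\varphi$ coincides with one of them. The Abhyankar–Jung theorem gives a convergent expansion
$$\varphi=\sum c_{\alpha\beta}\,v_1^\alpha v_2^\beta,$$
with exponents in $N^{-1}\mathbb Z$ that are bounded below.

Substitute $(v_1,v_2)=(\xi t^i,\eta t^j)$, where $\xi,\eta>0$ and $i,j$ are positive integers. By admissibility the result lies in $\mathbb R\{t\}$. The coefficient of each power of $t$ is a finite sum of terms $c_{\alpha\beta}\xi^\alpha\eta^\beta$, and the functions $\xi^\alpha\eta^\beta$ are linearly independent. So $c_{\alpha\beta}\ne0$ implies that $i\alpha+j\beta$ is a nonnegative integer for all $i,j\ge1$. This forces $\alpha$ and $\beta$ to be nonnegative integers.

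Thus on this quadrant $\varphi$ is the restriction of an analytic function near $0$. That function is a root of $P$, so it is Nash. Apply Lemma 4.3 on each quadrant in $\Omega$, and then Lemma 4.4. Finally, compose with the change of coordinates, to which Lemma 4.3 also applies.

*Step 2: $\nu(D)>0$.* Then $D(0)=0$. Fix $0\ne d\in\operatorname{cl}\Omega$ and a vector $d'$ not parallel to $d$. Put
$$\pi(v):=v_1(d+v_2d'),\qquad\psi(v):=\frac{\varphi(\pi(v))-\varphi(0)}{v_1}.$$
Near $0$, the set $\{v:v_1>0,\ d+v_2d'\in\Omega\}$ coincides with an open half-plane or quadrant $\Omega'$. The function $\psi$ is continuous and semialgebraic there.

We claim that $\psi$ is admissible on $\Omega'$. Let $\gamma=(\gamma_1,\gamma_2)$ be an arc at $0$ lying in $\Omega'$. The coordinates of $\pi\circ\gamma$ belong to $\mathbb R+\gamma_1\operatorname{Arf}(\gamma)$, which is an Arf ring by Lemma 2.1(c). So $\varphi\circ\pi\circ\gamma$ belongs to this ring. Its constant term is $\varphi(0)$, and hence $\psi\circ\gamma\in\operatorname{Arf}(\gamma)$.

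The function $\psi$ is a root of $P(\pi(v),\varphi(0)+v_1w)$. The leading coefficient and discriminant of this polynomial are those of $P$, composed with $\pi$ and multiplied by powers of $v_1$. Since $v_1$ divides $D\circ\pi$, property (∗) holds for $\Omega'$ with $D\circ\pi$. Moreover, $\pi$ is a chart of the blow-up of the origin, so $\nu(D\circ\pi)<\nu(D)$. By induction, $\psi=\Theta(1,\cdot)$ on $\Omega'$ near $0$ for some $\Theta\in\mathcal Q$.

Write $u=ad+bd'$. By positive homogeneity, there is $\varepsilon>0$ such that

$$\varphi(u)=\varphi(0)+a\,\Theta(1,a,b/a)=\varphi(0)+\Theta(a,a^2,b) \tag{10}$$

whenever $u\in\operatorname{cl}\Omega$, $0<a<\varepsilon$ and $|b|<\varepsilon a$. The right side agrees near $0$ with a member of $\mathcal H$.

We have thus represented $\varphi$ near $0$ on a conic neighborhood of each direction in $\operatorname{cl}\Omega$. By compactness, $\operatorname{cl}\Omega$ can be cut into finitely many angles, on each of which one of these representations holds. Lemma 4.4 completes the proof. □

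**Theorem 5.2** *Let $k\le2$ and let $\varphi$ map a neighborhood of $0\in\mathbb R^k$ into a Euclidean space. The following statements, each understood near $0$, are equivalent:*

(a) *$\varphi$ is a strongly regular solution map of a problem (1) with polynomial data.*

(b) *$\varphi$ is a linear function of the solution of a problem (8) with affine $C$.*

(c) *$\varphi$ is continuous and semialgebraic, and the coordinates of $\varphi\circ\gamma$ belong to $\operatorname{Arf}(\gamma)$ for every arc $\gamma$ at $0$.*

**Proof.** We have (b) $\Rightarrow$ (a) because (8) is strongly regular. The Tarski–Seidenberg theorem and Theorem 3.1 give (a) $\Rightarrow$ (c). For (c) $\Rightarrow$ (b), add an unused parameter if $k=1$, apply Proposition 5.1 with $\Omega=\mathbb R^2$ to each coordinate, and form a tuple. □

**Remark 5.1** The criterion separates functions that look alike. For $j=4,5$, the function
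$$\varphi_j(u):=\frac{u_2^3}{u_2^2+|u_1|^j},\qquad\varphi_j(0):=0,$$
is semialgebraic, Lipschitz near $0$, and analytic along every arc at $0$. With $r:=\|(u_1^2,u_2)\|$ we have $\varphi_4=u_2(u_2^2/r)/r$. So $\varphi_4$ is a strongly regular solution map by (9) and Lemma 4.2. In contrast,
$$\varphi_5(t^4,t^{10}+t^{11})=\tfrac12t^{10}+t^{11}+\cdots$$
does not belong to the ring (4). So $\varphi_5$ is not a strongly regular solution map of any problem with $\mathcal C^4$ data.

## 6. Conclusions

For analytic data, the paths of strongly regular KKT points along a parameter arc are described exactly by the Arf closure of that arc, and solvability over Arf rings characterizes strong regularity. For polynomial data and at most two parameters, the same condition, with continuity and semialgebraicity, describes the solution maps themselves.

The implications (b) $\Rightarrow$ (a) $\Rightarrow$ (c) of Theorem 5.2 hold for every $k$. We have not proved (c) $\Rightarrow$ (a) for $k\ge3$. Our argument descends through blow-ups of points, and these no longer suffice to resolve singularities in higher dimensions. Whether the condition along arcs remains sufficient there is left open.
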